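# A SHORT DERIVATION OF EXPLICIT QTT REPRESENTATIONS OF THE DISCRETE LAPLACE OPERATOR AND ITS ONE-DIMENSIONAL INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazeev and Khoromskij found exact quantized tensor train (QTT) representations of bounded rank for the finite difference and finite element Laplace matrices in $d$ dimensions, and for the inverse in one dimension. The grids are uniform, with $2^l$ unknowns per direction, and the boundary conditions are of Dirichlet or Dirichlet–Neumann type. We give a short, self-contained proof of this result, with explicit cores. It rests on two observations: how $i-j$ changes when a binary digit is appended to each index, and how $\min(i,j)$ changes when one is prepended. Both inverses are obtained from one $5\times5$ core that does not depend on the level, without the Sherman–Morrison–Woodbury formula. For Dirichlet conditions and nonzero coefficients we also prove that the ranks obtained in $d$ dimensions are minimal. This corrects one remark of the original paper: for $d\ge3$ the finite element rank 6 cannot be lowered to 4.

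**Key words.** tensor train (TT), quantized tensor train (QTT), discrete Laplace operator, Green's function, two-scale relation

**AMS subject classifications.** 15A69, 65F99

## 1. Introduction

Low-rank tensor formats make it possible to compute with matrices that are far too large to be stored entry by entry. Such a matrix has to be supplied in compressed form from the start, so closed formulas for the basic operators are valuable. For the Laplace operator they were found by Kazeev and Khoromskij [6]. This paper gives a simpler proof of their result.

Let $n=2^l$. The one-dimensional stiffness and mass matrices for Dirichlet conditions are the $n\times n$ matrices

$$
\Delta_{\rm DD}=\operatorname{tridiag}(-1,2,-1),\qquad M_{\rm DD}=\operatorname{tridiag}(1,4,1).
$$

Their Dirichlet–Neumann versions $\Delta_{\rm DN}$ and $M_{\rm DN}$ are obtained by halving the last diagonal entry. In $d$ dimensions the Laplace matrix is

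$$
\Delta=\sum_{k=1}^d M_1\otimes\cdots\otimes M_{k-1}\otimes a_kS_k\otimes M_{k+1}\otimes\cdots\otimes M_d. \tag{1.1}
$$

Here $a_k$ is a real number and $S_k$ is $\Delta_{\rm DD}$ or $\Delta_{\rm DN}$ of order $2^{l_k}$. The matrix $M_k$ is the identity for finite differences (FDM) and the corresponding mass matrix for finite elements (FEM).

Encode indices $1\le i,j\le n$ by digits $s_\nu,t_\nu\in\{0,1\}$:

$$
i=1+\sum_{\nu=1}^l2^{l-\nu}s_\nu,\qquad j=1+\sum_{\nu=1}^l2^{l-\nu}t_\nu .
$$

A *QTT representation* [8, 9] of a matrix $A$, of *ranks* $r_1,\dots,r_{l-1}$, is an identity

$$
A(i,j)=U_1(s_1,t_1)\,U_2(s_2,t_2)\cdots U_l(s_l,t_l), \tag{1.2}
$$

where the *core* $U_\nu$ takes values in the $r_{\nu-1}\times r_\nu$ matrices and $r_0=r_l=1$. In $d$ dimensions the digits of the first dimension are listed first, then those of the second, and so on. A *TT representation* [10] is defined in the same way, with one core for each pair $(i_k,j_k)$ of undivided indices. QTT ranks bounded by a constant mean that $\mathcal O(l_1+\dots+l_d)$ numbers determine the matrix.

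The results to be proved can be collected as follows.

**Theorem 1.1.** *Let $l\ge2$, $d\ge2$, and $l_1,\dots,l_d\ge2$. The following matrices have exact representations of the stated ranks, with cores given in closed form.*

(i) *$\Delta_{\rm DD}$, $M_{\rm DD}$, and all tridiagonal Toeplitz matrices of order $2^l$: QTT ranks $3,\dots,3$. The matrices $\Delta_{\rm DN}$ and $M_{\rm DN}$: QTT ranks $4,\dots,4$.*

(ii) *The prolongation and restriction matrices of section 4: QTT ranks $2,\dots,2$.*

(iii) *The matrix (1.1): TT ranks $2,\dots,2$ and QTT ranks at most $8$. With Dirichlet conditions in every dimension, the QTT ranks are*

$$
\begin{aligned}
\text{FDM:}\quad&3,\dots,3,\mathbf 2,4,\dots,4,\mathbf 2,\ \dots\ ,\mathbf 2,4,\dots,4,\mathbf 2,4,\dots,4,3,\\
\text{FEM:}\quad&3,\dots,3,\mathbf 2,6,\dots,6,\mathbf 2,\ \dots\ ,\mathbf 2,6,\dots,6,\mathbf 2,4,\dots,4,3.
\end{aligned} \tag{1.3}
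$$

(iv) *$\Delta_{\rm DN}^{-1}$: QTT ranks $4,\dots,4$. The matrix $\Delta_{\rm DD}^{-1}$: QTT ranks $4,5,\dots,5,4$.*

In (1.3) the bold ranks separate the $d$ dimensions, and the $k$th group has $l_k-1$ entries. If a sequence is too short for the displayed pattern, its end values take precedence.

The theorem departs from [6] in one place. Remark 5.4 there gives FEM ranks 6 and then asserts that they can be reduced to 4. The reduction is possible in the last dimension, but Proposition 5.3 below shows that it is impossible in dimensions $2,\dots,d-1$ when all $a_k\ne0$. The bound 6, which also appears in the conclusion of [6], is the correct one.

Most of the work in [6] goes into $\Delta_{\rm DD}^{-1}$. The Sherman–Morrison–Woodbury formula is applied at each level, the corrections are expanded in four families of outer products, and recursions with level-dependent coefficients are derived for these families. A further lemma sums the resulting trains. The matrix $\Delta_{\rm DN}^{-1}$ has its own proof, and the reduction of the end ranks to 4 is omitted as technical. We replace these steps by the observation that the span of

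$$
\min(x,y),\quad 1,\quad x,\quad y,\quad xy
$$

is preserved when a quarter of the unit square is rescaled to the whole square. Separate representations of $\min(x,y)$ and $xy$ would give rank $4+4$; the rank is 5 because the two share $1,x,y$. In part (iii), the stiffness and mass matrices use the same cores from the outset, so no ranks have to be reduced in the interior of the train.

Among other work on inverses, the bound $4s^2+1$ of [16] for Toeplitz matrices of bandwidth $s$ gives the number 5 for $\Delta_{\rm DD}^{-1}$, and Rakhuba [12] gives explicit inversion formulas for tridiagonal Toeplitz matrices. For these two papers we rely on the accounts in [6, 14]. The argument closest to ours is that of Vysotsky and Rakhuba [14, Theorem 3.1], who bound the ranks of a circulant by placing its blocks in a small space. They construct cores by a separate calculation, for symbols with simple roots. The inverses in (iv) are not circulant, and here a single identity gives both the bound and the cores.

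The general method is well established. Linear recursions in the digits lead to matrix products for regular sequences [2], two-scale equations [4], and matrix product operators [3]. Spaces closed under dilation are used to bound tensor ranks in [1], and the QTT structure of polynomials is treated in [8, 11]. Shifts are built from binary addition in [5, 7, 15], and the step function is built from a comparison of digits in, for example, [13]. The core $V$ of section 3 and the factorization in Lemma 5.1 are those of [6], and the Green's functions in Proposition 6.1 are classical. We prove all three again, so no cited result is used in the proofs.

## 2. Notation and the outermost ranks

For a digit $s$ we put $\bar s=1-s$. The symbol $[P]$ equals 1 if the statement $P$ holds and 0 otherwise, and $\delta_{st}=[s=t]$.

**Powers of a core.** If a core $U$ takes square matrices as values, we write

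$$
U^{\bowtie l}(i,j)=U(s_1,t_1)\cdots U(s_l,t_l).
$$

The symbol is borrowed from [6], but we only need ordinary matrix products. A constant matrix standing next to a core is regarded as part of that core. Thus, if $U$ is $r\times r$, $u$ is a row, and $c$ is a column, then $u\,U^{\bowtie l}c$ is a QTT representation of ranks $r,\dots,r$.

**The outermost ranks.** The last core $U$ of (1.2) is a column and can be written through its four values:

$$
U(s,t)=\begin{pmatrix}U(0,0)&U(0,1)&U(1,0)&U(1,1)\end{pmatrix}\,(\bar s\bar t,\ \bar st,\ s\bar t,\ st)^{\mathsf T}. \tag{2.1}
$$

Moving the constant factor into the preceding core makes the last rank 4. If $U(0,0)=U(1,1)$, two terms merge and the last rank becomes 3. The transposed identity applies to the first core. No other rank is affected.

## 3. The QTT structure of the stiffness and mass matrices

Define

$$
\varphi(i,j)=\big([i=j],\ [i=j+1],\ [i=j-1],\ [i=j=n]\big),
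$$

$$
u=(1,0,0,1),\qquad
V(s,t)=\begin{pmatrix}
\delta_{st}&s\bar t&\bar st&0\\
0&\bar st&0&0\\
0&0&s\bar t&0\\
0&0&0&st
\end{pmatrix}.
$$

Let $\varphi_r$ and $u_r$ consist of the first $r$ entries of $\varphi$ and $u$, and let $V_r$ be the leading $r\times r$ submatrix of $V$.

**Lemma 3.1.** *For $l\ge0$ and $1\le r\le4$ we have $\varphi_r=u_rV_r^{\bowtie l}$.*

*Proof.* For $l=0$ we have $i=j=n=1$ and $\varphi=u$. Appending the digits $s,t$ replaces $(i,j,n)$ by $(2i-1+s,\,2j-1+t,\,2n)$. The new difference of the indices, $2(i-j)+(s-t)$, equals

- $0$ exactly when $(i-j,\,s-t)=(0,0)$;
- $1$ exactly when $(i-j,\,s-t)$ is $(0,1)$ or $(1,-1)$;
- $-1$ exactly when $(i-j,\,s-t)$ is $(0,-1)$ or $(-1,1)$.

Both new indices equal $2n$ exactly when $i=j=n$ and $s=t=1$. Hence $\varphi$ is multiplied on the right by $V(s,t)$. Since $V$ is upper triangular, $\varphi_r$ is multiplied by $V_r(s,t)$. ∎

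Every tridiagonal Toeplitz matrix is $\varphi_3c$ for a constant column $c$. The identity matrix is $\varphi_1$, and

$$
\begin{aligned}
\Delta_{\rm DD}&=\varphi_3\,(2,-1,-1)^{\mathsf T},& M_{\rm DD}&=\varphi_3\,(4,1,1)^{\mathsf T},\\
\Delta_{\rm DN}&=\varphi_4\,(2,-1,-1,-1)^{\mathsf T},\qquad& M_{\rm DN}&=\varphi_4\,(4,1,1,-2)^{\mathsf T}.
\end{aligned} \tag{3.1}
$$

This proves Theorem 1.1(i).

## 4. Grid transfer matrices

The $2n\times n$ prolongation matrix $P$ for Dirichlet–Neumann conditions has entries

$$
P(2i-1,j)=\tfrac12\big([i=j]+[i=j+1]\big),\qquad P(2i,j)=[i=j].
$$

Therefore

$$
P(2i-1+s,\,j)=\varphi_2(i,j)\cdot\tfrac12\,(1+s,\ 1-s)^{\mathsf T}.
$$

By Lemma 3.1 this is a representation of ranks $2,\dots,2$, whose last core has a row digit only. Exchanging row and column digits and dividing by 2 gives the restriction matrix $\frac12P^{\mathsf T}$. This proves Theorem 1.1(ii). The transfer matrices in $d$ dimensions are Kronecker products of these, and their representations are obtained by concatenating the cores.

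## 5. The TT and QTT structure of the Laplace matrix in $d$ dimensions

Put

$$
T_k(i_k,j_k)=\begin{pmatrix}M_k(i_k,j_k)&a_kS_k(i_k,j_k)\\0&M_k(i_k,j_k)\end{pmatrix}.
$$

**Lemma 5.1.** *The entries of (1.1) are $(1,0)\,T_1\cdots T_d\,(0,1)^{\mathsf T}$. This is a TT representation of ranks $2,\dots,2$.*

*Proof.* Expand the upper right entry of the product. Each term uses the upper right entry of exactly one factor and a diagonal entry of every other factor. These are the terms of (1.1). ∎

**Corollary 5.2.** *For $d\ge2$ and $l_1,\dots,l_d\ge2$, the matrix (1.1) has explicit QTT representations of the ranks stated in Theorem 1.1(iii).*

*Proof.* Fix $k$. By section 3, $S_k=\varphi_rc$ and $M_k=\varphi_qb$ with known columns $c,b$. Here $r\in\{3,4\}$, while $q=1$ for FDM and $q=r$ for FEM. Let $\hat b$ be $b$ padded with zeros to length $r$. Lemma 3.1 gives

$$
T_k=\begin{pmatrix}u_r&0\\0&u_q\end{pmatrix}
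\begin{pmatrix}V_r&0\\0&V_q\end{pmatrix}^{\bowtie l_k}
\begin{pmatrix}\hat b&a_kc\\0&b\end{pmatrix}. \tag{5.1}
$$

For $k=1$ only the first row is needed, and it equals $u_rV_r^{\bowtie l_1}\begin{pmatrix}\hat b&a_1c\end{pmatrix}$. Substitute these formulas into Lemma 5.1. The ranks are $r$ within the first dimension, $r+q\le8$ within each later one, and 2 between dimensions.

For Dirichlet conditions $r=3$, so $r+q$ is 4 for FDM and 6 for FEM. In the last FEM dimension we use $M_{\rm DD}=6\varphi_1-\Delta_{\rm DD}$ to write instead

$$
T_d\begin{pmatrix}0\\1\end{pmatrix}
=\begin{pmatrix}a_du_3&0\\-u_3&6\end{pmatrix}
\begin{pmatrix}V_3&0\\0&V_1\end{pmatrix}^{\bowtie l_d}
\begin{pmatrix}c\\1\end{pmatrix},
$$

which has ranks 4. For either method, the last core takes the same value at $(0,0)$ and $(1,1)$, because $V_3$ and $V_1$ do. Hence (2.1) makes the last rank 3, and we obtain (1.3). ∎

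The next statement is not needed for Theorem 1.1. It justifies the correction mentioned in the introduction and settles the sharpness of these ranks, which was examined numerically in [6].

**Proposition 5.3.** *Let $d\ge2$, and let $l_k\ge2$, $a_k\ne0$, and $S_k=\Delta_{\rm DD}$ for all $k$. With the order of digits fixed in section 1, none of the ranks in (1.3) can be lowered.*

*Proof.* Fixing all digits to the left of a given position in (1.2) selects a block of the matrix. If the rank at that position is $\rho$, all such blocks are linear combinations of $\rho$ fixed matrices. So it suffices to find enough independent matrices in their span.

For a nonempty range of dimensions, the associated matrix (1.1) and the Kronecker product of the mass matrices are linearly independent. Indeed, if $m$ is the first dimension of the range, then $S_m$ and $M_m$ are independent, and $S_m$ occurs with a nonzero cofactor in the first matrix only.

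Fix $k$. Denote these two matrices by $\Delta_-,M_-$ for the dimensions before $k$, and by $\Delta_+,M_+$ for those after $k$. For an empty range they are $0$ and $1$. Then

$$
\Delta=M_-\otimes A+\Delta_-\otimes B,\qquad
A=M_k\otimes\Delta_++a_kS_k\otimes M_+,\qquad B=M_k\otimes M_+ .
$$

If $k>1$, the independence of $M_-$ and $\Delta_-$ shows that the blocks obtained by fixing the first $k-1$ dimensions span both $A$ and $B$. These are independent, so the bold ranks are minimal.

Now also fix some leading digits in dimension $k$, leaving blocks of order $h$ in that dimension, where $2\le h\le2^{l_k-1}$. Let $S,M$ be the stiffness and mass matrices of order $h$, and let $K$ have a single nonzero entry 1 at position $(h,1)$. Put $\eta=0$ for FDM and $\eta=1$ for FEM. The diagonal and adjacent blocks of $A$ and of $B$ are, respectively,

$$
\begin{array}{lll}
M\otimes\Delta_++a_kS\otimes M_+,\quad&K\otimes(\eta\Delta_+-a_kM_+),\quad&K^{\mathsf T}\otimes(\eta\Delta_+-a_kM_+);\\[2pt]
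M\otimes M_+,&\eta K\otimes M_+,&\eta K^{\mathsf T}\otimes M_+ .
\end{array}
$$

The span of the blocks of $\Delta$ contains the first line, and it contains the second if $k>1$. Note that $M,K,K^{\mathsf T}$ are independent.

For $k<d$, comparing first the cofactors of $\Delta_+$ and then those of $M_+$ shows that the nonzero matrices in the list are independent. There are 3 in the first line, and 4 (FDM) or 6 (FEM) in all. For $k=d$ the list has the same span as $S,M,K,K^{\mathsf T}$. Its dimension is 4 if $h\ge4$, since $K$ then lies outside the three central diagonals, and 3 if $h=2$. ∎

## 6. The QTT structure of the two one-dimensional inverses

This section is independent of sections 3–5.

**Proposition 6.1.** *The entries of $\Delta_{\rm DN}^{-1}$ and $\Delta_{\rm DD}^{-1}$ are*

$$
g(i,j)=\min(i,j)-\theta\,ij,
$$

*with $\theta=0$ and $\theta=1/(n+1)$, respectively.*

*Proof.* Fix $1\le j\le n$ and use the formula for $0\le i\le n+1$. Since $g(i,j)-g(i-1,j)=[i\le j]-\theta j$, we have

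$$
-g(i-1,j)+2g(i,j)-g(i+1,j)=[i=j],\qquad 1\le i\le n .
$$

Moreover, $g(0,j)=0$. At the other end, $g(n+1,j)=g(n,j)$ if $\theta=0$, and $g(n+1,j)=0$ if $\theta=1/(n+1)$. The left-hand side is therefore the $(i,j)$ entry of $\Delta_{\rm DN}\,g$ or of $\Delta_{\rm DD}\,g$, respectively. ∎

Let $\mathbf 1$ denote a column of ones, and define

$$
f(x,y)=\begin{pmatrix}\min(x,y)\\1\\x\\y\\xy\end{pmatrix},\qquad
W(s,t)=\frac14\begin{pmatrix}
2\delta_{st}&2st&2\bar st&2s\bar t&0\\
0&4&0&0&0\\
0&2s&2&0&0\\
0&2t&0&2&0\\
0&st&t&s&1
\end{pmatrix}.
$$

**Lemma 6.2.** *For $l\ge0$ and $1\le i,j\le n=2^l$ we have $f(i/n,\,j/n)=W^{\bowtie l}(i,j)\,\mathbf 1$.*

*Proof.* For $x,y\in[0,1]$ and $s,t\in\{0,1\}$,

$$
\min(s+x,\,t+y)=\delta_{st}\min(x,y)+st+\bar st\,x+s\bar t\,y. \tag{6.1}
$$

Indeed, both sides equal $s+\min(x,y)$ if $s=t$, they equal $x$ if $s<t$, and they equal $y$ if $s>t$. Together with $(s+x)(t+y)=st+tx+sy+xy$, this gives

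$$
f\Big(\frac{s+x}2,\ \frac{t+y}2\Big)=W(s,t)\,f(x,y). \tag{6.2}
$$

Prepending the digits $s,t$ to the indices replaces $(x,y)=(i/n,\,j/n)$ by $\big((s+x)/2,\,(t+y)/2\big)$. Since $f(1,1)=\mathbf 1$, the claim follows by induction on $l$. ∎

**Corollary 6.3.** *Let $l\ge2$, and let $W_4$ be the leading $4\times4$ submatrix of $W$. Then*

$$
\Delta_{\rm DN}^{-1}=(n,0,0,0)\;W_4^{\bowtie l}\,\mathbf 1,\qquad
\Delta_{\rm DD}^{-1}=\Big(n,0,0,0,-\frac{n^2}{n+1}\Big)\,W^{\bowtie l}\,\mathbf 1 .
$$

*The first representation has ranks $4,\dots,4$. The second has ranks $5,\dots,5$, which (2.1), applied at both ends, turns into $4,5,\dots,5,4$.*

*Proof.* By Proposition 6.1, $g(i,j)=(n,0,0,0,-\theta n^2)\,f(i/n,\,j/n)$. Apply Lemma 6.2. If $\theta=0$, the component $xy$ can be dropped, because the first four rows of (6.2) do not involve it. ∎

This proves part (iv) and completes the proof of Theorem 1.1.

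*Remark 6.4.* The same core serves other boundary conditions. Let $n=2^l\ge4$, and let $A$ be an invertible matrix that differs from $\Delta_{\rm DD}$ only in its four corner entries, as for Robin conditions. The interior rows of $AA^{-1}=I$ and the interior columns of $A^{-1}A=I$ show that $A^{-1}(i,j)-\min(i,j)$ has vanishing second differences in each index. It is therefore a linear combination of $1,i,j,ij$. By Lemma 6.2, $A^{-1}=w\,W^{\bowtie l}\,\mathbf 1$ for some row $w$, so $A^{-1}$ has a QTT representation of ranks $5,\dots,5$.

## 7. Conclusion

All the representations in Theorem 1.1 come from two fixed cores. The core $V$ and its leading submatrices give the stiffness, mass, and grid transfer matrices and, through (5.1), the Laplace matrix in $d$ dimensions. The core $W$ gives both one-dimensional inverses. Its verification amounts to the identity (6.1) and the expansion of $(s+x)(t+y)$, and it depends neither on the level nor on the boundary condition. As in [6], no exact representation of bounded rank is claimed for the inverse in more than one dimension.
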